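# Testing Diffusion Processes Beyond the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must one observe a stochastic differential equation to decide whether its drift agrees with a given model? The analogy with Gaussian white noise suggests that a trajectory of length $T$ in dimension $d$ reveals $s$-smooth errors of size $T^{-2s/(4s+d)}$ and no smaller. We show that this prediction fails in high dimension. For periodic drifts, the minimax separation rate is
$$T^{-2s/(4s+\min\{d,\,4s+4\})},$$
so the exponent stops deteriorating at $d=4s+4$. The result holds for every $d\ge1$, every $s>0$ and every bounded null drift, without reversibility and without logarithmic gaps. Our test correlates the residuals with a cubic polynomial of recent increments. For Langevin dynamics we also determine the dependence on dimension: when $d\ge8$, time $\Theta(d^2L^2/\varepsilon^6)$ is necessary and sufficient to detect an $L$-Lipschitz error of small size $\varepsilon$. In contrast, comparing two unknown drifts remains subject to the full curse of dimensionality.

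## 1 Introduction

Stochastic differential equations are standard models for molecular, biological and financial dynamics, and they underlie Langevin sampling. Learning their drift from a trajectory has been studied extensively, both in sparse parametric models (Bento and Ibrahimi, 2014) and nonparametrically (Dalalyan and Reiß, 2007; Strauch, 2015; Nickl and Ray, 2020). Much less is known about the cost of checking a multivariate model once it has been proposed.

### 1.1 Goodness-of-fit testing for diffusions

Suppose that we observe one path $(X_t)_{0\le t\le T}$ of
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t, \tag{1}$$
where $W$ is a standard Brownian motion in $\mathbb R^d$. Given a candidate drift $b_0$, we wish to distinguish $b=b_0$ from $\|b-b_0\|_2\ge\rho$, assuming that $b-b_0$ has smoothness $s$. The smallest order of $\rho$ for which this is possible is the *minimax separation rate*.

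### 1.2 Minimax theory and the curse of dimensionality

Two lines of work bear directly on this problem.

- *Scalar diffusions.* Goodness-of-fit tests are well developed when $d=1$ (Kutoyants, 2004; Negri and Nishiyama, 2009), including sharp minimax results in supremum norm (Brutsche and Rohde, 2024).

- *Gaussian approximation.* In the $d$-dimensional white noise model with noise level $T^{-1/2}$, the separation rate is $T^{-2s/(4s+d)}$ (Ingster and Suslina, 2003). The same exponent governs independent samples (Arias-Castro et al., 2018). Dalalyan and Reiß (2007) proved a local asymptotic equivalence between multivariate diffusions and Gaussian shift experiments, under a smoothness requirement that grows with $d$.

**Is the curse real?** To our knowledge, the minimax separation rate has not been determined for $d\ge2$. The Gaussian benchmark asks for observation time $\rho^{-2-d/(2s)}$. However, a continuous path measures nearly the same drift value many times in succession, which independent samples never do. This raises the following question:

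> *Can the drift of a diffusion be tested at a rate whose exponent does not depend on the dimension, and what is the optimal rate?*

### 1.3 Our contributions

We resolve this question with matching upper and lower bounds.

- For general drifts, the minimax rate is $T^{-2s/(4s+d)}$ when $d\le4s+4$ and $T^{-s/(4s+2)}$ when $d\ge4s+4$ (Theorems 1 and 2). For $s=1$ and $d=100$, the observation time scales as $\rho^{-6}$ instead of $\rho^{-52}$.

- For Langevin dynamics with $d\ge8$, the optimal observation time is $d^2L^2/\varepsilon^6$ up to universal constants (Theorem 3). The test is based on a simple estimator of relative Fisher information.

- For testing whether two trajectories share the same unknown drift, the rate is $T^{-2s/(4s+d)}$ in every dimension (Theorem 4).

### 1.4 Other related works

**Testing Markov chains.** Identity testing from one trajectory has been studied on finite state spaces (Daskalakis et al., 2018; Cherapanamjeri and Bartlett, 2019; Wolfer and Kontorovich, 2020), where the required length grows polynomially with the number of states. Blanca et al. (2023) obtain bounds polynomial in the dimension for testing distributions, using a conditional sampling oracle. Our observations are passive.

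**Learning from dynamics.** Temporal correlation can remove barriers that hold for independent data (Bshouty et al., 2005; Gaitonde et al., 2024); see also Shen et al. (2026). Gaitonde et al. multiply nearby observations to estimate the square of a local signal, and we use the same principle.

**Regression at low smoothness.** In regression with $n$ observations, the testing rate can switch to $n^{-1/4}$ in high dimension (Guerre and Lavergne, 2002; Ingster et al., 2010). When the noise variance is known, the signal can be detected through the extra variance it adds to the responses. This mechanism is unavailable for (1), whose quadratic variation does not depend on $b$. Both our exponent and our critical dimension are different.

### 1.5 Notation

We equip $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$ with the uniform probability measure, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for its $L^2$ inner product and norm. The Euclidean norm is $|\cdot|$. For a function $f$ with Fourier coefficients $\widehat f(k)$, $k\in\mathbb Z^d$, let $f_{\le\lambda}$ be its projection onto $|k|\le\lambda$, and let $f_{>\lambda}=f-f_{\le\lambda}$. Set $\|f\|_{H^s}^2=\sum_k(1+|k|^2)^s|\widehat f(k)|^2$.

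We write $\Pi_k=kk^\top/|k|^2$, with $\Pi_0=0$, and denote the density of $\mathcal N(0,tI_d)$ by $\gamma_t$. Constants $c,C>0$ may change from line to line and depend only on $(d,s,B)$, where $B$ is introduced below. In Section 3.2 and Appendix D they are universal.

## 2 Problem settings

### 2.1 Model and residuals

All drifts are bounded, measurable and $2\pi$-periodic. Positions are read modulo $2\pi$, whereas increments are taken in $\mathbb R^d$. We write $\mathbb P_b$ for the law of (1) and $\mu$ for its invariant density on $\mathbb T^d$. The invariant density under $b_0$ is $\mu_0$.

Define the drift error and its weighted version by
$$v=b-b_0,\qquad g=\mu v.$$
The observable residual process is
$$M_t=X_t-X_0-\int_0^tb_0(X_r)\,\mathrm dr=W_t+\int_0^tv(X_r)\,\mathrm dr .$$

### 2.2 Assumptions

Our general results use the following class.

**Assumption 1.** Fix $s,B>0$. The null drift obeys $\|b_0\|_\infty\le B$, and the alternatives at distance $\rho$ are
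$$\mathcal A(\rho)=\big\{b_0+v:\ \|v\|_\infty\le B,\ \|v\|_{H^s}\le B,\ \|v\|_2\ge\rho\big\}.$$

Only the error $v$ has to be smooth. For the result with explicit dependence on $d$, we use the following assumption instead.

**Assumption 2.** We have $b=\nabla V$ and $b_0=\nabla V_0$, where $V,V_0\in C^2(\mathbb T^d)$ and $\|\nabla^2(V-V_0)(x)\|_{\rm op}\le L$ for all $x$. The process starts from its invariant law $\mu\propto e^{2V}$, which satisfies the Poincaré inequality $\mathrm{Var}_\mu(f)\le C_{\mathsf P}\,\mathbb E_\mu|\nabla f|^2$.

## 3 Algorithm and main theory

### 3.1 An optimal test for general drifts

Let
$$\rho_T=T^{-2s/(4s+\min\{d,4s+4\})},\qquad I_1=[T/4,T/2],\qquad I_2=[3T/4,T].$$
The test combines two statistics.

- *A spectral statistic.* Let $\mathcal P_\lambda$ be the space of $\mathbb R^d$-valued trigonometric polynomials with frequencies $|k|\le\lambda$. Define $G_1,G_2\in\mathcal P_\lambda$ and $S_\lambda$ by
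$$\langle G_i,f\rangle=\frac4T\int_{I_i}f(X_t)\cdot\mathrm dM_t\quad\text{for all }f\in\mathcal P_\lambda,\qquad S_\lambda=\langle G_1,G_2\rangle. \tag{2}$$
This is a split-sample version of Ingster's chi-square statistic.

- *A short-lag statistic.* Put $\Theta_u(z)=(|z|^2-(d+2)u)\,z$. For $0<\tau<1/\lambda$, define
$$H_t=\frac2\tau(X_t-X_{t-\tau})+\int_\tau^{1/\lambda}\Theta_u(X_t-X_{t-u})\,\frac{\mathrm du}{u^3},\qquad Q=\frac4T\int_{I_1}\big(H_t-\overline H(X_t)\big)\cdot\mathrm dM_t. \tag{3}$$
Here $\overline H(x)=\mathbb E_{b_0}[H_t\mid X_t=x]$ is computed under the stationary null model. It vanishes when $b_0=0$.

For a large constant $A$ and a small constant $c_1$, the test proceeds as follows.

1. If $d\le4s+4$, take $\lambda=T^{2/(4s+d)}$. Reject when $S_\lambda>A\lambda^{d/2}/T$.
2. If $d>4s+4$, take $\lambda=T^{1/d}$ and $\tau=c_1T^{-1/(2s+1)}$. Reject when $S_\lambda>A\lambda^{d/2}/T$ or $Q>A\rho_T^2$.

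**Theoretical guarantees.** The next two theorems identify the minimax rate.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\alpha\in(0,1)$. There are constants $A,c_1,C_1,T_0>0$, depending only on $(d,s,B,\alpha)$, such that for all $T\ge T_0$ and all initial distributions,*
$$\mathbb P_{b_0}(\text{reject})+\sup_{b\in\mathcal A(C_1\rho_T)}\mathbb P_b(\text{accept})\le\alpha .$$

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\alpha\in(0,1)$. There are constants $c_2,T_0>0$, depending only on $(d,s,B,\alpha)$, such that for all $T\ge T_0$, every test satisfies*
$$\mathbb P_{b_0}(\text{reject})+\sup_{b\in\mathcal A(c_2\rho_T)}\mathbb P_b(\text{accept})\ge1-\alpha .$$
*This holds for any common initial distribution, and also when each process starts from its own invariant law.*

Several consequences follow.

- *Observation time.* Detecting an error of size $\rho$ takes time of order $\rho^{-\min\{2+d/(2s),\,4+2/s\}}$. This is optimal for each individual null drift.

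- *Failure of the white noise approximation.* When $d>4s+4$, our test succeeds at separations where every test in the white noise model fails. The two experiments are therefore not asymptotically equivalent over this class.

**Interpretation via time reversal.** Take $b_0=0$ for this informal discussion. If $\mathbb E[H_t\mid X_t]=b(X_t)$, then $Q$ is unbiased for $\mathbb E_\mu|b|^2$, even if the path never returns to the same region.

The obvious choice of $H_t$ is $(X_t-X_{t-\tau})/\tau$. However, its conditional mean is approximately $b-\nabla\log\mu$ (Nelson, 1967; Haussmann and Pardoux, 1986). In Fourier coordinates, stationarity shows that $\mu b-\nabla\mu$ is obtained from $\mu b$ by the reflection $I-2\Pi_k$. Thus autocorrelation measures divergence-free energy *minus* gradient energy, and the two can cancel.

The cubic term in (3) removes this cancellation. Integrated over lags, it acts approximately as $-(I-4\Pi_k)$, and
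$$2(I-2\Pi_k)-(I-4\Pi_k)=I .$$
The statistic $Q$ resolves frequencies up to $\tau^{-1/2}$ with noise $(\tau T)^{-1/2}$. Balancing this noise against the unresolved energy $\tau^s$ gives the new rate.

### 3.2 Langevin dynamics in high dimension

Under Assumption 2 there is no divergence-free component, and a simpler statistic suffices. We measure the error by
$$\mathcal I=\mathbb E_\mu|b-b_0|^2=\tfrac14\,\mathbb E_\mu\big|\nabla\log(\mu/\mu_0)\big|^2 .$$
Cut the path into $n=\lfloor T/(2\tau)\rfloor$ blocks with midpoints $t_j=(2j-1)\tau$. From each midpoint, compute one residual forward in time and one backward:
$$R_j^+=X_{t_j+\tau}-X_{t_j}-\int_{t_j}^{t_j+\tau}b_0(X_t)\,\mathrm dt,\qquad R_j^-=X_{t_j-\tau}-X_{t_j}-\int_{t_j-\tau}^{t_j}b_0(X_t)\,\mathrm dt.$$
Our estimator is $\widehat{\mathcal I}=(n\tau^2)^{-1}\sum_{j=1}^nR_j^+\cdot R_j^-$.

**Theoretical guarantees.** Let $\mathcal L(\varepsilon)$ be the set of alternatives that satisfy Assumption 2 with $C_{\mathsf P}\le2$ and $\mathcal I\ge\varepsilon^2$. The *risk* of a test is its type I error plus its largest type II error.

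**Theorem 3.** *Suppose that Assumption 2 holds. There are universal constants $c,C>0$ for which the following statements hold.*

*(a) For all $T\ge2\tau$,*
$$\mathbb E\big|\widehat{\mathcal I}-\mathcal I\big|\le\frac{dL^2\tau}2+3\sqrt{\frac d{\tau T}}+(5+6C_{\mathsf P}L)\sqrt{\frac{\mathcal I}T}.$$

*(b) Let $L\ge1$, $0<\varepsilon\le1$ and $T\ge Cd^2L^2/\varepsilon^6$. With $\tau=\varepsilon^2/(10dL^2)$, the test that rejects when $\widehat{\mathcal I}>\varepsilon^2/2$ has risk at most $1/3$ against $\mathcal L(\varepsilon)$.*

*(c) Let $d\ge8$, $L\ge1$, $0<\varepsilon\le c$ and $T\le cd^2L^2/\varepsilon^6$. For $V_0=0$, every test has risk at least $2/3$ against $\mathcal L(\varepsilon)$.*

The worst-case observation time is thus determined in $d$, $L$ and $\varepsilon$ simultaneously. The Poincaré constant enters only the last term in (a).

### 3.3 Comparing two unknown drifts

Suppose now that we observe independent paths of length $T$ with unknown drifts $b,b'$ satisfying $\|b\|_\infty,\|b'\|_\infty,\|b-b'\|_{H^s}\le B$. We test $b=b'$ against $\|b-b'\|_2\ge\rho$.

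**Theorem 4.** *Let $\alpha\in(0,1)$. There are constants $C_3,c_3,T_0>0$, depending only on $(d,s,B,\alpha)$, such that the following holds for $T\ge T_0$. If $\rho\ge C_3T^{-2s/(4s+d)}$, some test has risk at most $\alpha$ for all initial distributions. If $\rho\le c_3T^{-2s/(4s+d)}$, every test has worst-case risk at least $1-\alpha$ when both paths start from the uniform distribution.*

The improvement in Theorem 1 therefore depends on knowing the null drift. A reference trajectory of the same length cannot replace it.

## 4 Discussion

We have determined the minimax rates for one-sample and two-sample testing of a periodic drift in every dimension. They agree up to $d=4s+4$ and separate beyond it. For Langevin dynamics, the one-sample problem has polynomial complexity in all parameters.

Several questions remain. The constants in Theorem 1 depend on $d$, and we do not claim that this dependence is polynomial for non-reversible dynamics. Our test also uses the smoothness $s$, a known diffusion matrix and continuous observations. It would be useful to find the cost of adapting to $s$, and the optimal rate when the sampling interval exceeds the lag $\tau$.

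## A Preliminaries

In this appendix, $b$ and $b_0$ are any two periodic drifts bounded by $2B$. For a quantity that depends on the drift, the prefix $\delta$ denotes its value under $b$ minus its value under $b_0$. With $J=\mu b$, we have
$$\delta\mu=\mu-\mu_0,\qquad \delta J=g+b_0\,\delta\mu. \tag{4}$$

### A.1 Basic facts

**Transition densities.** We use the classical Gaussian bounds for bounded measurable drifts (Aronson, 1968; Qian and Zheng, 2002). The transition density of (1) on $\mathbb R^d$ satisfies
$$C^{-1}\gamma_{t/C}(y-x)\le p_t(x,y)\le C\gamma_{Ct}(y-x),\qquad0<t\le1. \tag{5}$$
Let $P_t$ be the transition semigroup on $\mathbb T^d$.

**Lemma 1.**

*(a) The transition density on $\mathbb T^d$ is at most $C\min\{t,1\}^{-d/2}$, and $c\le\mu\le C$.*

*(b) From any initial law, $X_t$ is within total variation distance $Ce^{-ct}$ of $\mu$. Moreover, $\|P_tf-\langle\mu,f\rangle\|_2\le Ce^{-ct}\|f\|_2$.*

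*(c) Let $X$ be stationary, and let $\Phi_t$ be a fixed functional of its positions and increments on $[t-1,t]$. Then $\mathrm{Var}(\int_I\Phi_t\,\mathrm dt)\le C|I|\,\mathbb E\Phi_0^2$ for every interval $I$.*

*Proof.* Periodizing (5) gives the upper bound in (a) and shows that the kernel of $P_1$ lies between two positive constants. Doeblin's theorem then gives a unique invariant law and convergence in total variation. Invariance under $P_1$ gives $c\le\mu\le C$.

We may therefore write $P_1(x,\cdot)=c\mu+(1-c)P'(x,\cdot)$, where $P'$ is a Markov kernel preserving $\mu$. Hence $P_1$ contracts centered functions in $L^2(\mu)$ by the factor $1-c$, which proves (b). The Markov property now gives $|\mathrm{Cov}(\Phi_0,\Phi_t)|\le Ce^{-ct}\mathbb E\Phi_0^2$, and integration yields (c). ∎

**The invariant density.** Itô's formula gives $\langle\mu,\frac12\Delta\psi+b\cdot\nabla\psi\rangle=0$ for smooth $\psi$. By density this holds for all $\psi\in H^2$. In Fourier coordinates it reads
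$$\tfrac12|k|^2\widehat\mu(k)+\mathrm ik\cdot\widehat J(k)=0. \tag{6}$$

**Lemma 2.** *For all $\lambda\ge1$, $u\in(0,1]$ and $w\in\mathbb R^d$:*

*(a)* $\|\delta\mu\|_2\le C\big(\|g_{\le\lambda}\|_2+\|v\|_2/\lambda\big)$;

*(b)* $\|\delta\mu\|_2+\|\delta J\|_2+\|\nabla\delta\mu\|_2\le C\|v\|_2$;

*(c)* $\|\mu(\cdot+w)-\mu\|_\infty\le C\sqrt u+C|w|\log(e/u)$.

### A.2 Proof of Lemma 2

Let $\mathcal G_0=\frac12\Delta+b_0\cdot\nabla$, with semigroup $P^0_t$. For smooth $\psi$ we have
$$P_t^0\psi-\psi=\int_0^tP_r^0\mathcal G_0\psi\,\mathrm dr,\qquad\langle\mu_0,\mathcal G_0\psi\rangle=0 .$$
Letting $t\to\infty$ and using Lemma 1(b) gives $\|\psi-\langle\mu_0,\psi\rangle\|_2\le C\|\mathcal G_0\psi\|_2$. We also have
$$\|\Delta\psi\|_2\le2\|\mathcal G_0\psi\|_2+C\|\nabla\psi\|_2,\qquad\|\nabla\psi\|_2^2\le\|\psi-\langle\mu_0,\psi\rangle\|_2\|\Delta\psi\|_2 .$$
Together these imply $\|\psi-\langle\mu_0,\psi\rangle\|_{H^2}\le C\|\mathcal G_0\psi\|_2$, which extends to all $\psi\in H^2$.

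The operator $\mathcal G_0:H^2\to L^2$ is a compact perturbation of $\frac12\Delta$, so it is Fredholm of index zero. Its kernel consists of the constants, and its range is therefore $\{f:\langle\mu_0,f\rangle=0\}$. Thus every $f\in L^2$ admits a $\psi$ with $\mathcal G_0\psi=f-\langle\mu_0,f\rangle$ and $\|\psi\|_{H^2}\le C\|f\|_2$. Invariance of $\mu$ yields
$$|\langle\delta\mu,f\rangle|=|\langle\mu,\mathcal G_0\psi\rangle|=|\langle g,\nabla\psi\rangle|\le C\big(\|g_{\le\lambda}\|_2+\|g\|_2/\lambda\big)\|f\|_2 .$$
Since $\|g\|_2\le C\|v\|_2$, this proves (a).

Part (b) follows from (a), from (4), and from the bound $\|\nabla\delta\mu\|_2\le2\|\delta J\|_2$ implied by (6).

For (c), comparing Fourier coefficients using (6) gives
$$\mu=\gamma_t*\mu-\int_0^t\operatorname{div}(\gamma_r*J)\,\mathrm dr .$$
Taking $t=u$ yields $\|\mu-\gamma_u*\mu\|_\infty\le C\sqrt u$. Taking $t=1$ and convolving with $\nabla\gamma_u$ yields
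$$\|\nabla\gamma_u*\mu\|_\infty\le C+C\int_0^1\frac{\mathrm dr}{r+u}\le C\log(e/u).$$
These two bounds prove (c). ∎

## B Analysis for the general test (proof of Theorem 1)

### B.1 Main steps of the proof

**Preparation.** For large $T$, the test uses only the path segments on $[T/4-1,T/2]$ and $[3T/4,T]$. By Lemma 1(b), their joint law is within total variation distance $Ce^{-cT}$ of that of two independent stationary segments. We work under the latter law. By Lemma 1(a), there is a constant $c_0>0$ such that
$$\langle g,v\rangle\ge c_0\|v\|_2^2,\qquad\|g\|_2\le C\|v\|_2. \tag{7}$$

**Step 1: controlling the spectral statistic.** For $f\in\mathcal P_\lambda$, the variable $\langle G_i,f\rangle$ has mean $\langle g,f\rangle$. Its variance is at most $C\|f\|_2^2/T$, by the Itô isometry and Lemma 1(c). So $G_1$ and $G_2$ are independent, with mean $g_{\le\lambda}$ and covariance at most $(C/T)I$, in a space of dimension at most $C\lambda^d$. It follows that
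$$\mathbb ES_\lambda=\|g_{\le\lambda}\|_2^2,\qquad\mathrm{Var}(S_\lambda)\le C\Big(\frac{\|g_{\le\lambda}\|_2^2}T+\frac{\lambda^d}{T^2}\Big). \tag{8}$$
Let $A\ge1$. By Chebyshev's inequality, the spectral test rejects with probability at most $C/A$ under the null. It rejects with probability at least $1-C/A$ whenever
$$\|g_{\le\lambda}\|_2^2\ge2A\lambda^{d/2}/T. \tag{9}$$

**Step 2: the case $d\le4s+4$.** Split $\langle g,v\rangle$ at frequency $\lambda$. Using (7) and $\|v_{>\lambda}\|_2\le B\lambda^{-s}$, we obtain
$$\|g_{\le\lambda}\|_2\ge c_0\|v\|_2-C\lambda^{-s}. \tag{10}$$
In this case $\lambda^{-s}=\rho_T$ and $\lambda^{d/2}/T=\rho_T^2$. Choose $A$ large, and then $C_1$ large. Every $b\in\mathcal A(C_1\rho_T)$ then satisfies (9), which proves the theorem for $d\le4s+4$.

**Step 3: controlling the short-lag statistic.** The following lemma is the main estimate. It is proved in Section B.2.

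**Lemma 3.** *There is a constant $u_0\in(0,1)$ with the following property. Let $0<\tau<1/\lambda\le u_0$ and $\ell=\log(e/\tau)$. For a stationary path, $\mathrm{Var}(Q)\le C/(\tau T)$. Moreover, for every $\Lambda\ge\lambda$,*
$$|\mathbb EQ-\langle g,v\rangle|\le C\|v\|_2\Big(\ell^2\|g_{\le\lambda}\|_2+\big(\ell^2\lambda^{-1/2}+\tau\Lambda^2\big)\|v\|_2+\|v_{>\Lambda}\|_2\Big).$$

**Step 4: the case $d>4s+4$.** Take $\Lambda=T^{1/(4s+2)}$. The conditions of Lemma 3 hold for large $T$, and
$$\tau\Lambda^2=c_1,\qquad\|v_{>\Lambda}\|_2\le B\rho_T,\qquad\mathrm{Var}(Q)\le C\rho_T^4/c_1 .$$
Under the null $\mathbb EQ=0$, so the test rejects with probability at most $C/A+C/(c_1A^2)$.

Now let $b\in\mathcal A(C_1\rho_T)$. If (9) holds, Step 1 applies. Otherwise $\|g_{\le\lambda}\|_2\le\sqrt{2A}\,T^{-1/4}$. Since $s/(4s+2)<1/4$, for large $T$ we have $\ell^2\|g_{\le\lambda}\|_2\le\rho_T$ and $\ell^2\lambda^{-1/2}\le c_1$. Lemma 3 and (7) give
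$$\mathbb EQ\ge(c_0-Cc_1)\|v\|_2^2-C\rho_T\|v\|_2 .$$
Choose $c_1$ so that $Cc_1\le c_0/2$. Next choose $A$ large, and finally choose $C_1$ so that $\mathbb EQ\ge2A\rho_T^2$. Chebyshev's inequality bounds the probability of acceptance by $C/(c_1A^2)$. For large $A$ and $T_0$, the sum of the errors is at most $\alpha$. ∎

### B.2 Proof of Lemma 3

#### B.2.1 Linearizing the law of an increment

Let $q_t(x,z)=\mu(x)p_t(x,x+z)$ be the stationary density of $(X_0,X_t-X_0)$ on $\mathbb T^d\times\mathbb R^d$. A superscript $0$ refers to the null. For a periodic function $f$, write $f^+(x,z)=f(x+z)$. For a family of vector fields $F_r(x,z)$, define
$$\mathcal K_t[F](x,z)=-\int_0^t\!\!\int_{\mathbb R^d}\nabla\gamma_{t-r}(z-w)\cdot F_r(x,w)\,\mathrm dw\,\mathrm dr .$$
Applying Itô's formula to $(\gamma_{t-r}*f)(X_r-X_0)$ for $f\in C_c^\infty$ gives Duhamel's identity
$$q_t=\mu\gamma_t+\mathcal K_t[b^+q],\qquad\text{where }(\mu\gamma_t)(x,z)=\mu(x)\gamma_t(z). \tag{11}$$
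We compare $q_u$ with
$$\widetilde q_u=\mu\gamma_u+\mathcal K_u[J^+\gamma].$$
With $\zeta_t=q_t-\mu^+\gamma_t$, identity (11) gives
$$q_u-\widetilde q_u=\mathcal K_u[b^+\zeta]. \tag{12}$$

Fix $u\in[\tau,1/\lambda]$ and introduce the norms
$$N_2(F)=\int e^{|z|/\sqrt u}\|F(\cdot,z)\|_2\,\mathrm dz,\qquad N_\infty(F)=\int e^{|z|/\sqrt u}\|F(\cdot,z)\|_\infty\,\mathrm dz .$$
All times and suprema in the rest of this subsection range over $(0,u]$. The weight is submultiplicative, and $\int e^{|z|/\sqrt u}|\nabla\gamma_t(z)|\,\mathrm dz\le Ct^{-1/2}$. Minkowski's inequality therefore gives, for either norm $N$,
$$N(\mathcal K_t[F])\le C\sqrt u\,\sup_rN(F_r). \tag{13}$$

By (5), both $N_\infty(q_t)$ and $N_\infty(q_t^0)$ are at most $C$. Write $\zeta_t^0=(q_t^0-\mu_0\gamma_t)+(\mu_0-\mu_0^+)\gamma_t$. Then (11), (13) and Lemma 2(c) yield
$$N_\infty(\zeta_t^0)\le C\ell\sqrt u. \tag{14}$$

Subtracting the two versions of (11) gives
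$$\delta q_t=\delta\mu\,\gamma_t+\mathcal K_t[v^+q^0+b^+\delta q].$$
The quantity $D=\sup_tN_2(\delta q_t)$ is finite, and $N_2(v^+q_t^0)\le\|v\|_2N_\infty(q_t^0)$. By Lemma 2(b) and (13),
$$D\le C\|v\|_2+C\sqrt u\,(\|v\|_2+D).$$
For small enough $u_0$, this gives $D\le C\|v\|_2$. It follows that $N_2(\delta q_t-\delta\mu\,\gamma_t)\le C\sqrt u\,\|v\|_2$. Lemma 2(b) also gives $\|\delta\mu(\cdot+z)-\delta\mu\|_2\le C|z|\|v\|_2$. Hence
$$N_2(\delta\zeta_t)\le C\sqrt u\,\|v\|_2. \tag{15}$$

Finally, $\delta(b^+\zeta)=v^+\zeta^0+b^+\delta\zeta$. Combining (12)–(15), we arrive at
$$N_2(\delta q_u-\delta\widetilde q_u)\le C\ell u\,\|v\|_2. \tag{16}$$

#### B.2.2 Passing to the conditional mean of $H_t$

For a function $F$ of the increment, set
$$(F\diamond q)(y)=\int F(z)\,q(y-z,z)\,\mathrm dz .$$
Then $(F\diamond q_u)(y)=\mu(y)\,\mathbb E[F(X_u-X_0)\mid X_u=y]$. Consequently, the function $Y(y)=\mu(y)\,\mathbb E[H_t\mid X_t=y]$ satisfies
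$$Y=\frac2\tau\,z\diamond q_\tau+\int_\tau^{1/\lambda}\Theta_u\diamond q_u\,\frac{\mathrm du}{u^3}.$$
Define $\widetilde Y$ by the same formula with $\widetilde q$ in place of $q$.

We have $|z|\le\sqrt u\,e^{|z|/\sqrt u}$ and $|\Theta_u(z)|\le Cu^{3/2}e^{|z|/\sqrt u}$. Minkowski's inequality and (16) thus give
$$\|\delta Y-\delta\widetilde Y\|_2\le C\ell\|v\|_2\Big(\sqrt\tau+\int_\tau^{1/\lambda}\frac{\mathrm du}{\sqrt u}\Big)\le C\ell\lambda^{-1/2}\|v\|_2. \tag{17}$$

Both $z$ and $\Theta_u$ are odd, so $F\diamond q_u^0=F\diamond\zeta_u^0$ for these choices of $F$. Since $\overline H=Y^0/\mu_0$, the bound (14) gives
$$\|\overline H\|_\infty\le C\ell\Big(1+\int_\tau^{1/\lambda}\frac{\mathrm du}u\Big)\le C\ell^2. \tag{18}$$

#### B.2.3 Computing the leading term

Consider the generating function $F_\theta(z)=\exp(\theta\cdot z-u|\theta|^2/2)$ for $\theta\in\mathbb R^d$, and put $\beta=|k|^2/2+\mathrm i\theta\cdot k$. Gaussian integration in the definition of $\widetilde q_u$ gives
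$$\widehat{F_\theta\diamond\widetilde q_u}(k)=\widehat\mu(k)e^{-u\beta}+(\theta-\mathrm ik)\cdot\widehat J(k)\int_0^ue^{-r\beta}\,\mathrm dr .$$
Substitute $e^{-u\beta}=1-\beta\int_0^ue^{-r\beta}\,\mathrm dr$ and apply (6), which also implies $\mathrm ik\,\widehat\mu(k)=2\Pi_k\widehat J(k)$. The result is
$$\widehat{F_\theta\diamond\widetilde q_u}(k)=\widehat\mu(k)+\theta\cdot(I-2\Pi_k)\widehat J(k)\int_0^ue^{-r|k|^2/2-\mathrm ir\theta\cdot k}\,\mathrm dr. \tag{19}$$

At $\theta=0$ we have $\nabla_\theta F_\theta=z$ and $\nabla_\theta\Delta_\theta F_\theta=\Theta_u(z)$. We differentiate (19) accordingly, using
$$\nabla_\theta\Delta_\theta\big[(\theta\cdot w)(\theta\cdot k)^2\big]=2|k|^2(I+2\Pi_k)w,\qquad(I+2\Pi_k)(I-2\Pi_k)=I-4\Pi_k .$$
This shows that $\widetilde Y=\mathcal MJ$, where $\mathcal M$ is the Fourier multiplier
$$m(k)=2\kappa_1(k)(I-2\Pi_k)-\kappa_3(k)(I-4\Pi_k),$$
with
$$\kappa_1(k)=\frac1\tau\int_0^\tau e^{-r|k|^2/2}\,\mathrm dr,\qquad\kappa_3(k)=|k|^2\int_\tau^{1/\lambda}\!\!\int_0^ur^2e^{-r|k|^2/2}\,\mathrm dr\,\frac{\mathrm du}{u^3}.$$

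For $k\ne0$, extending the outer integral in $\kappa_3$ to $(0,\infty)$ gives exactly $1$, by Fubini's theorem. Hence $\kappa_1,\kappa_3\in[0,1]$. The inner integral is at most $\min\{u^3/3,\,16|k|^{-6}\}$, so
$$1-\kappa_1(k)\le\frac{\tau|k|^2}4,\qquad1-\kappa_3(k)\le\frac{\tau|k|^2}3+\frac{8\lambda^2}{|k|^4}.$$
Because $m(k)=I$ when $\kappa_1=\kappa_3=1$, we conclude that
$$\|m(k)-I\|_{\rm op}\le2(1-\kappa_1)+3(1-\kappa_3)\le\min\Big\{5,\ 2\tau|k|^2+\frac{24\lambda^2}{|k|^4}\Big\}. \tag{20}$$

#### B.2.4 Bounding the mean and variance

The integral against $\mathrm dW$ in (3) is centered. Using $Y^0=\mu_0\overline H$ and (4), we obtain
$$\mathbb EQ=\langle Y-\mu\overline H,v\rangle=\langle\mathcal Mg,v\rangle+\langle\delta Y-\delta\widetilde Y,v\rangle+\big\langle\mathcal M(b_0\,\delta\mu)-\overline H\,\delta\mu,\ v\big\rangle .$$
The second term is controlled by (17). By (18), (20) and Lemma 2(a), the third has absolute value at most
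$$C\ell^2\big(\|g_{\le\lambda}\|_2+\|v\|_2/\lambda\big)\|v\|_2 .$$
For the first term, split the frequencies at $\lambda$ and $\Lambda$ and apply (20):
$$|\langle\mathcal Mg-g,v\rangle|\le5\|g_{\le\lambda}\|_2\|v\|_2+\big(2\tau\Lambda^2+24\lambda^{-2}\big)\|g\|_2\|v\|_2+5\|g\|_2\|v_{>\Lambda}\|_2 .$$
Together with (7), these estimates prove the bound on the mean.

An increment over time $u\le1$ has $L^6$ norm at most $C\sqrt u$, so $\mathbb E|H_t|^2\le C/\tau$. By (18), the same bound holds for $H_t-\overline H(X_t)$. Apply the Itô isometry to the martingale part of $Q$ and Lemma 1(c) to its drift part. Since $\|v\|_\infty\le B$, this gives $\mathrm{Var}(Q)\le C/(\tau T)$. ∎

## C Analysis for the lower bound (proof of Theorem 2)

### C.1 Main steps of the proof

**Step 1: constructing the alternatives.** We use Ingster's prior of bumps with random signs. Fix $\chi\in C_c^\infty((0,1)^d)$ with $\int|\nabla\chi|^2=1$. Let $h\le1$ be such that $2\pi/h$ is an integer, and partition $\mathbb T^d$ into cubes $x_j+[0,h)^d$. Define the periodic fields
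$$\eta_j(x)=(\nabla\chi)\Big(\frac{x-x_j}h\Big),\qquad v_\omega=a\sum_j\omega_j\eta_j,\qquad\omega_j\in\{\pm1\}. \tag{21}$$
The supports are disjoint. Hence $\|v_\omega\|_2=a$ and $\|v_\omega\|_\infty\le Ca$, and $\|v_\omega\|_{H^n}\le Cah^{-n}$ for $n=\lceil s\rceil$. Interpolation gives $\|v_\omega\|_{H^s}\le Cah^{-s}$.

**Step 2: bounding the divergence.** Fix a common initial distribution, and let $\overline{\mathbb P}$ be the average of $\mathbb P_{b_0+v_\omega}$ over all signs.

**Lemma 4.** *If $d\ge3$, or if $T\ge\log(e/h)$, then*
$$\mathsf{KL}(\mathbb P_{b_0}\,\|\,\overline{\mathbb P})\le Ca^4\big(Th^2+T^2h^d\big).$$

**Step 3: choosing the parameters.** Take $h$ within a factor of two of
$$\rho_T^{1/s}=\min\{T^{-1/(4s+2)},\,T^{-2/(4s+d)}\},$$
and set $a=c_2\rho_T$. For small $c_2$ and large $T$, every $b_0+v_\omega$ lies in $\mathcal A(c_2\rho_T)$, and Lemma 4 bounds the divergence by $Cc_2^4$. By Pinsker's inequality, every test has risk at least $1-Cc_2^2$. This is at least $1-\alpha/2$ for small $c_2$.

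For stationary starts, apply this argument with the common initial law $\mu_0$. By Lemma 2(b), starting each alternative from its own invariant law changes its path law by at most $Ca$ in total variation. This is below $\alpha/2$ for large $T$. ∎

### C.2 Proof of Lemma 4

Let
$$Z_j=\int_0^T\eta_j(X_t)\cdot\mathrm dM_t,\qquad O_j=\int_0^T|\eta_j(X_t)|^2\,\mathrm dt .$$
Girsanov's theorem and disjointness of the supports give
$$\frac{\mathrm d\mathbb P_{b_0+v_\omega}}{\mathrm d\mathbb P_{b_0}}=\prod_je^{a\omega_jZ_j-a^2O_j/2},\qquad\frac{\mathrm d\overline{\mathbb P}}{\mathrm d\mathbb P_{b_0}}=\prod_j\cosh(aZ_j)\,e^{-a^2O_j/2}. \tag{22}$$
Under the null, $\mathbb EZ_j^2=\mathbb EO_j$, and the Burkholder–Davis–Gundy inequality gives $\mathbb EZ_j^4\le C\,\mathbb EO_j^2$. Since $\log\cosh x\ge x^2/2-x^4/12$ for all $x$,
$$\mathsf{KL}(\mathbb P_{b_0}\,\|\,\overline{\mathbb P})=\sum_j\mathbb E\Big[\frac{a^2O_j}2-\log\cosh(aZ_j)\Big]\le Ca^4\sum_j\mathbb EO_j^2 .$$

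The sum $\sum_jO_j^2$ is at most $C$ times the measure of the set of pairs of times at which $X$ lies in the same cube. By the Markov property and Lemma 1(a),
$$\sum_j\mathbb EO_j^2\le CT\Big(h^2+h^d\int_{h^2}^1u^{-d/2}\,\mathrm du+Th^d\Big).$$
The middle term is at most $Ch^2$ if $d\ge3$, and at most $Ch^d\log(e/h)$ if $d\le2$. This proves the lemma. ∎

## D Analysis for Langevin dynamics (proof of Theorem 3)

**Step 1: decomposing the estimator.** We use forward and backward martingales, following Lyons and Zheng (1988). By reversibility, $(X_{T-t})_{0\le t\le T}$ also solves (1), driven by a Brownian motion in its own filtration.

Let $v_j^+$ and $v_j^-$ be the averages of $v(X_t)$ over the right and left halves of block $j$. Then $R_j^\pm=w_j^\pm+\tau v_j^\pm$, where $w_j^\pm\sim\mathcal N(0,\tau I_d)$. Here $w_j^+$ is independent of the path before $t_j$, and $w_j^-$ is independent of the path after $t_j$. We write
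$$\widehat{\mathcal I}=\underbrace{\frac1n\sum_jv_j^+\cdot v_j^-}_{U_0}+\underbrace{\frac1{n\tau^2}\sum_jw_j^+\cdot R_j^-}_{U_1}+\underbrace{\frac1{n\tau}\sum_jw_j^-\cdot v_j^+}_{U_2}.$$
The summands of $U_1$ are martingale differences forward in time, and those of $U_2$ are martingale differences backward in time. We have $\mathbb E|v_j^\pm|^2\le\mathcal I$, $\mathbb E|R_j^-|^2\le2d\tau+2\tau^2\mathcal I$ and $n\tau\ge T/4$. Therefore
$$\mathbb EU_1^2\le\frac{8d}{\tau T}+\frac{8\mathcal I}T,\qquad\mathbb EU_2^2\le\frac{4\mathcal I}T. \tag{23}$$

**Step 2: controlling the main term.** Let $\overline{\mathcal I}$ be the average of $|v(X_t)|^2$ over $[0,2n\tau]$. Then $\overline{\mathcal I}-U_0$ is the average of $\frac12|v(X_t)-v(X_{t'})|^2$, with $t$ and $t'$ in opposite halves of a common block.

The semigroup is self-adjoint on $L^2(\mu)$, with Dirichlet form $\frac12\mathbb E_\mu|\nabla f|^2$. The spectral theorem gives
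$$\tfrac12\mathbb E|v(X_u)-v(X_0)|^2=\mathbb E_\mu[v\cdot(v-P_uv)]\le\tfrac u2\,\mathbb E_\mu\|\nabla v\|_{\rm F}^2\le\tfrac u2\,dL^2 .$$
The average of $|t-t'|$ is $\tau$, so
$$\mathbb E|\overline{\mathcal I}-U_0|\le dL^2\tau/2. \tag{24}$$

The Poincaré inequality gives $\mathrm{Var}_\mu(|v|^2)\le4C_{\mathsf P}L^2\mathcal I$. It also bounds correlations at lag $t$ by $e^{-t/(2C_{\mathsf P})}$. Since $2n\tau\ge T/2$,
$$\mathbb E(\overline{\mathcal I}-\mathcal I)^2\le32C_{\mathsf P}^2L^2\mathcal I/T. \tag{25}$$
Combining (23)–(25) proves (a).

**Step 3: bounding the risk.** Under the null, $\widehat{\mathcal I}=U_1$. By (23) and Markov's inequality, the type I error is at most $6\sqrt{10/C}$, where $C$ is the constant in (b). Under an alternative in $\mathcal L(\varepsilon)$, part (a) bounds the type II error by
$$\frac{2\,\mathbb E|\widehat{\mathcal I}-\mathcal I|}{\mathcal I}\le\frac1{10}+6\sqrt{\frac{10}C}+\frac{34}{\sqrt C}.$$
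Taking $C$ large proves (b).

**Step 4: proving the lower bound.** Form $K=\lfloor d/8\rfloor\ge d/16$ disjoint groups of eight coordinates. On each group, use construction (21) in dimension eight with independent signs. The resulting field on a group is the gradient of
$$ah\sum_j\omega_j\chi\big((x-x_j)/h\big).$$
Let $V_\omega$ be the sum of these $K$ potentials, and let $\mu_\omega\propto e^{2V_\omega}$.

Let $C_\chi$ bound both $|\chi|$ and $\|\nabla^2\chi\|_{\rm op}$. Choose
$$a=\varepsilon\sqrt{2/K},\qquad C_\chi a/L\le h\le2C_\chi a/L,$$
with $2\pi/h$ an integer and $h\le1$. This is possible for small $\varepsilon$. The Hessian of $V_\omega$ is block diagonal, so its operator norm is at most $C_\chi a/h\le L$.

The measure $\mu_\omega$ is a product over the groups and is uniform in the remaining coordinates. The density of each group lies between $e^{-4C_\chi ah}$ and $e^{4C_\chi ah}$, and $ah\le C\varepsilon^2/K$. For small $\varepsilon$, this has three consequences.

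- The signal satisfies $\mathcal I\ge Ka^2/2=\varepsilon^2$.
- The Poincaré constant is at most $2$. Indeed, the uniform measure has constant $1$, and adding $f$ to the log density multiplies the constant by at most $e^{\sup f-\inf f}$. The constant of a product is the largest constant of its factors (Bakry et al., 2014).
- The total variation distance from $\mu_\omega$ to the uniform law is at most $CKah\le C\varepsilon^2$.

Thus all these alternatives lie in $\mathcal L(\varepsilon)$, and we may start them from the uniform law at a cost of $C\varepsilon^2$ in total variation. With this start, both the null law and the mixture factor over the groups. Applying Lemma 4 in dimension eight to each group bounds the total divergence by
$$CKa^4(Th^2+T^2h^8)\le C\Big(\xi+\frac{\xi^2}{KL^4}\Big),\qquad\text{where }\xi=\frac{Ka^6T}{L^2}=\frac{8\varepsilon^6T}{K^2L^2}.$$
If $T\le cd^2L^2/\varepsilon^6$, then $\xi\le2048c$. For small $c$, Pinsker's inequality shows that every test has risk at least $2/3$. This proves (c). ∎

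## E Analysis for two trajectories (proof of Theorem 4)

**Step 1: the upper bound.** Let $\lambda=T^{2/(4s+d)}$. Compute $G_i$ and $G_i'$ from the two paths as in (2), with the increments of each path in place of $\mathrm dM$. Reject when
$$\langle G_1-G_1',\,G_2-G_2'\rangle>A\lambda^{d/2}/T .$$

For the analysis, use the notation of Appendix A with $b_0=b'$, and reduce to stationary segments as in Section B.1. The mean of $G_i-G_i'$ is $(\delta J)_{\le\lambda}$, which vanishes under the null. The argument for (8) and (9) applies with $\delta J$ in place of $g$.

By (6) and Lemma 2(b),
$$\|\delta\mu\|_2\le2\|(\delta J)_{\le\lambda}\|_2+C\|v\|_2/\lambda .$$
Together with (4) and (10), this gives
$$c_0\|v\|_2-C\lambda^{-s}\le\|g_{\le\lambda}\|_2\le C\|(\delta J)_{\le\lambda}\|_2+C\|v\|_2/\lambda .$$
For large $C_3$ and $T$, every alternative therefore satisfies $\|(\delta J)_{\le\lambda}\|_2^2\ge2A\lambda^{d/2}/T$. Taking $A$ large beforehand makes the risk at most $\alpha$.

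**Step 2: the lower bound.** Use (21) with $h$ within a factor of two of $T^{-2/(4s+d)}$, and with $a=c_3T^{-2s/(4s+d)}$. Let $\mathbb P_{\rm same}$ be the joint law when both paths have drift $v_\omega$ for one uniformly random $\omega$. Let $\mathbb P_{\rm ind}$ be the joint law when they use independent sign vectors $\omega$ and $\omega'$. For small $c_3$, all these pairs satisfy the required norm bounds.

By Chebyshev's inequality, independent sign vectors differ on at least a quarter of the cubes with probability at least $1-Ch^d$. On that event, $\|v_\omega-v_{\omega'}\|_2\ge a$.

Formula (22) with $b_0=0$ gives
$$\frac{\mathrm d\mathbb P_{\rm same}}{\mathrm d\mathbb P_{\rm ind}}=\prod_j\big(1+\tanh(aZ_j)\tanh(aZ_j')\big).$$
Under $\mathbb P_{\rm same}$, the two paths are independent and identically distributed given $\omega$. Using $\log(1+x)\le x$, we obtain
$$\mathsf{KL}(\mathbb P_{\rm same}\,\|\,\mathbb P_{\rm ind})\le\sum_j\mathbb E_\omega\Big[\big(\mathbb E_{v_\omega}\tanh(aZ_j)\big)^2\Big].$$

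Under the drift $v_\omega$, the running integral defining $Z_j$ satisfies $\mathrm dZ_j=\eta_j\cdot\mathrm dW+a\omega_j|\eta_j|^2\,\mathrm dt$. Since $|\tanh'|,|\tanh''|\le1$, Itô's formula yields
$$|\mathbb E_{v_\omega}\tanh(aZ_j)|\le2a^2\,\mathbb E_{v_\omega}O_j\le Ca^2Th^d .$$
The last step holds because the uniform initial density is at most $C$ times the invariant density, so the density of $X_t$ is bounded uniformly in $t$.

There are $(2\pi/h)^d$ cubes, so the divergence is at most $Ca^4T^2h^d\le Cc_3^4$. By Pinsker's inequality, every test has worst-case risk at least $1-Cc_3^2-Ch^d$. This is at least $1-\alpha$ for small $c_3$ and large $T$. ∎
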